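# A Total-Variation CLT and the Exact Classification Error of Fixed-Depth Polynomial GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the embeddings $X,AX,\dots,A^kX$ of a polynomial GNN reveal about the label of a node. The setting is a contextual stochastic block model with Gaussian features, positive invertible connectivity, linearly independent class means, fixed depth $k$, and degree $1\ll\nu\lesssim\log n$. We prove a central limit theorem in total variation, conditionally on the number of neighbors in each class. It covers the exponentially unlikely counts at which errors occur. For $k\ge2$, the embeddings are asymptotically an invertible affine image of the node's own features, its neighbor counts blurred by an explicit Gaussian of order one, and pure noise.

This gives the error of the best measurable read-out up to a factor $1+o(1)$, along subsequences in certain lattice cases. It exceeds the Bayes error by an explicit factor that is the same for all $k\ge3$. In the balanced planted partition model with $L$ classes, the factor tends to $e^{L/4}$ as the contrast vanishes. For generic connectivity and sufficiently many labels, we also find the exact test error of a linear head trained by unregularized cross-entropy. That error is optimal among heads of bounded size, whereas the Bayes rule of the limiting Gaussian mixture can be exponentially worse.

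## 1 Introduction

Many Graph Neural Networks (GNNs) separate propagation from prediction. They multiply the features by powers of a graph matrix and then classify each node from its own row of the result. These Polynomial GNNs (Poly-GNNs) often match networks that apply a nonlinearity between aggregations [12, 21, 23]. How much accuracy do they give up, and can more layers or a richer classifier recover it?

Vinas and Amini [19] approached Poly-GNNs through a central limit theorem (CLT). On a block model with degree $\nu\to\infty$, they showed that the rows of $A^kX/\nu^k$ resemble a Gaussian mixture with covariances of order $1/\nu$. They deduced that cross-entropy training with bounded weights is equivalent to training on the mixture. They also noted that the Bayes rule of the mixture is quadratic, and they interpreted the collapse of its covariances as oversmoothing.

Two obstacles separate such a CLT from classification accuracy. The misclassified nodes form a fraction $e^{-\Theta(\nu)}$ of the graph, which a Wasserstein limit cannot detect. In addition, a classifier with large weights can magnify directions and scales that vanish in a weak limit. This paper proves a limit theorem that overcomes both obstacles.

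### 1.1 Overview of Contributions

Throughout, the depth is fixed, $A$ is the unnormalized adjacency matrix, and the model satisfies the assumptions of Section 2.

Theorem 1 describes the joint law of all the embeddings of a node, given the vector $N$ of its neighbor counts. In total variation, what they reveal about $N$ is $N$ plus a Gaussian error of order one. No combination of powers of $A$ cancels this error, and its covariance is the same for all $k\ge3$.

The error is negligible for typical nodes, whose counts fluctuate at scale $\sqrt\nu$. At the decision boundary it changes the likelihood ratio by a constant factor. Theorem 2 computes the resulting risk for the best read-out of arbitrary complexity. With $L$ balanced classes, weak contrast and $k\ge3$, this risk is about $e^{L/4}$ times the Bayes risk. The factor is $1.65$ for two classes and $12.2$ for ten.

Theorem 3 gives the exact test error of unregularized cross-entropy training, for generic connectivity and enough labels. When the feature dimension equals $L$, we draw two further conclusions. The covariance collapse of [19] costs such a classifier nothing at any fixed depth $k\ge3$. The quadratic rule of the Gaussian mixture can be exponentially worse than the trained linear rule.

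**Previous Literature.** The related work concerns *linear propagation*, *the value of nonlinearity*, and *error rates in block models*.

For linear propagation, the closest work is [19]. Its predecessor [18] shows that the signal-to-noise ratio has order $\sqrt\nu$ at every fixed depth. Recovery guarantees for corrected convolutions appear in [9, 20]. These papers do not identify the first-order asymptotics of the risk.

On nonlinearity, Chen, Chen and Bruna [8] separate GNNs from read-outs of propagated features in expressive power. Wei et al. [22] compare the signal-to-noise ratios of linear and ReLU aggregation over one hop. Optimal message passing at bounded degree, and the role of depth there, are studied in [4, 5]. Our lower bound concerns the risk itself and covers every read-out at every fixed depth.

In block models, the optimal exponent is the Chernoff–Hellinger divergence of Abbe and Sandon [2]. Local refinement attains optimal exponents [13], and Zhou and Li [25] determine the optimal error up to a constant factor. Exponents for spectral methods are obtained in [1, 24]. Dhara et al. [11] combine eigenvectors so as to imitate a likelihood ratio, and our upper bounds use the same idea with powers of $A$. The loss that we compute is a constant factor, so none of these results detects it.

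## 2 Preliminaries and Model Setup

### 2.1 Poly-GNN Features and Read-Outs

Let $A$ be the adjacency matrix of a graph on $n$ nodes, with features $X\in\mathbb R^{n\times d}$ and labels $z\in[L]^n$. Rows of matrices are treated as column vectors. The depth-$k$ embedding of node $i$ is
$$\Phi_i=\big(X_i,(AX)_i,\dots,(A^kX)_i\big)\in\mathbb R^{(k+1)d}.$$
A *head* is a measurable map from $\mathbb R^{(k+1)d}$ to $[L]$, which may depend on $n$ and on the model. Any filter $\sum_{r\le k}A^rXW_r$ followed by a node-wise classifier is a head.

Fix a node $o$. The *risk* of a classifier is $\mathbb P(\hat z_o\ne z_o)$. Let $R_n^{(k)}$ be the least risk of a head applied to $\Phi_o$. Let $R_n^*$ be the least risk of a classifier that sees $A$, $X$ and all labels other than $z_o$.

### 2.2 Community-Based Graph Model

We use the contextual stochastic block model [10]. The labels are i.i.d. with law $\pi$, where every $\pi_\ell>0$. Given the labels, all edges and features are independent, with
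$$A_{ij}\sim\mathrm{Bern}(\nu B_{z_iz_j}/n)\quad(i<j),\qquad X_i\sim\mathcal N(M_{z_i},I_d).$$
Any common nondegenerate covariance reduces to this one by whitening. As in [19], put $J=B\,\mathrm{diag}(\pi)$.

We write $\mathbb P_\ell$ for the law given $z_o=\ell$, and $\varphi_\ell$ for the density of $\mathcal N(M_\ell,I_d)$. The vector $N\in\mathbb N^L$ counts the neighbors of $o$ in each class.

### 2.3 Assumptions

The quantities $L\ge2$, $d$, $k$, $\pi$, $B$ and $M$ do not depend on $n$.

**Assumption 1** (Degree). $\nu=\nu_n\to\infty$ and $\nu=O(\log n)$.

**Assumption 2** (Connectivity). $B\in(0,1]^{L\times L}$ is symmetric and invertible.

**Assumption 3** (Means). $M\in\mathbb R^{L\times d}$ has rank $L$.

The upper bound on $\nu$ includes the whole range below the exact recovery threshold. Assumption 3 is not needed for our main lower bound; see Section 4.1.

### 2.4 Chernoff Points

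For distinct classes $a,b$, define
$$I_{ab}=\max_{0\le t\le1}\sum_m\big(tJ_{am}+(1-t)J_{bm}-J_{am}^tJ_{bm}^{1-t}\big).$$
Let $t\in(0,1)$ be the maximizer. Suppressing the pair from the notation, put
$$w_m=\log\frac{B_{am}}{B_{bm}},\qquad q_m=J_{am}^tJ_{bm}^{1-t},\qquad \sigma^2=\sum_mq_mw_m^2,\qquad r_n=\frac{e^{-\nu I_{ab}}}{\sqrt{2\pi\sigma^2\nu}},$$
and let $t_a=1-t$ and $t_b=-t$. We call $q$ the *Chernoff point* of the pair. Optimality of $t$ gives $w^Tq=\sum_m(J_{am}-J_{bm})$. Hence
$$\Lambda(x)=w^T(x-\nu q)$$
is the log-likelihood ratio between Poisson vectors with means $\nu J_a$ and $\nu J_b$.

A pair is *hardest* if it attains $I=\min I_{ab}$. It is *lattice* if $w_1,\dots,w_L$ generate a group $h\mathbb Z$. The model is *generic* if there is exactly one hardest pair and that pair is non-lattice.

For fixed $\pi$, almost every $B$ is generic. Indeed, $w_a/w_b$ is almost always irrational. Also, $I_{ab}$ is strictly convex in $B_{aa}$, an entry that does not affect the pairs without $a$.

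**Assumption 4** (Phase). For each hardest pair that is lattice, $-\nu w^Tq$ converges modulo $h$ to some $\lambda_0$.

This always holds along a subsequence, and it is automatic when the two classes have equal expected degrees. For such a pair let $\mathfrak h=h\sum_{j\in\mathbb Z}\delta_{\lambda_0+jh}$. For a non-lattice pair let $\mathfrak h$ be Lebesgue measure.

## 3 Conditional Distribution of Poly-GNN Embeddings

### 3.1 Main Central Limit Theorem

For $q\in(0,\infty)^L$ and $k\ge2$, define
$$\Omega_k(q)=J^{-T}\Big[\mathrm{diag}(J^Tq)+1\{k=2\}\,(q^TJ\mathbf 1)(MM^T)^{-1}\Big]J^{-1}.\tag{1}$$

**Theorem 1** (Conditional CLT in total variation). *Let Assumptions 1–3 hold, and fix $k\ge2$ and $q\in(0,\infty)^L$. For large $n$ there are deterministic invertible affine maps*
$$\Phi_o\mapsto(U,X_o,W)\in\mathbb R^L\times\mathbb R^d\times\mathbb R^{kd-L}$$
*such that, for every $\ell\in[L]$ and $R<\infty$,*
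$$\sup_{\substack{x\in\mathbb N^L\\|x-\nu q|\le R\sqrt\nu}}d_{TV}\Big(\mathbb P_\ell\big((U,X_o,W)\in\cdot\mid N=x\big),\ \mathcal N(x,\Omega_k(q))\otimes\mathcal N(M_\ell,I_d)\otimes\mathcal N(0,I_{kd-L})\Big)\to0.$$

The choice $q=J_\ell$ describes typical nodes of class $\ell$. There the fluctuation of $N$ dominates and produces the Gaussian of [19]. A Chernoff point describes the nodes that are hard to classify.

The covariance of [19] also enters at a Chernoff point, one layer lower. Write
$$\Sigma_\ell^{(k)}=(J^{k-1}M)^T\mathrm{diag}(J_\ell)(J^{k-1}M),\qquad P=M^T(MM^T)^{-1}J^{1-k}.$$
For $k\ge3$ we have $\Omega_k(q)=\sum_\ell q_\ell P^T\Sigma_\ell^{(k-1)}P$. Thus the blur at an exceptional node is the sum of the ordinary fluctuations of its neighbors.

### 3.2 Proof Outline and Key Steps

The full proof is in Appendix A. We first replace the neighborhood of $o$ by a Poisson tree.

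**Step 1: Expansion of an arbitrary filter.** Splitting walks at their first return to the root gives an expansion that is uniform over all filter coefficients (Lemma 2). A filter that reads $\alpha^TN$ must also read $(J^{-1}\alpha)^T\zeta$, where $\zeta$ is the normalized fluctuation of the counts at distance two.

**Step 2: Smoothness at all scales.** The walk counts fluctuate at scale $\nu^{k-1}$, but the feature noise smooths them only at scale $\nu^{k/2}$. An arbitrary head might exploit the scales in between. Lemma 3 excludes this by isolating, at each scale, a sparse random set of subtrees whose contributions are nearly additive. Embedded independent sums are a standard tool for local limit theorems [14, 16]; here they are placed at successive depths of the tree.

**Step 3: The remaining directions.** Given the labeled tree, the embedding is Gaussian with a nearly deterministic covariance. Once $U$ and $X_o$ are removed, what remains is asymptotically pure feature noise.

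## 4 Implications for Classification and Oversmoothing

### 4.1 The Exact Risk of the Best Read-Out

Consider a hardest pair with Chernoff point $q$. Write $\Omega=\Omega_k(q)$, and let $\phi_\Omega$ be the density of $\mathcal N(0,\Omega)$. For $\ell\in\{a,b\}$ and $u_a,u_b>0$, define
$$F_\ell(y)=\sum_{j\in\mathbb Z^L}e^{t_\ell w^Tj}\phi_\Omega(y-j),\qquad \Psi(u_a,u_b)=\iint\min_{\ell\in\{a,b\}}\big\{\pi_\ell u_\ell e^{t_\ell\lambda}\varphi_\ell(\xi)\big\}\,d\xi\,\mathfrak h(d\lambda).$$
Also put
$$s^2=w^T\Omega w,\qquad\kappa_k=e^{t(1-t)s^2/2},\qquad\gamma=|M_a-M_b|,\qquad\vartheta(y)=\sum_{j\in\mathbb Z^L}\phi_\Omega(y-j).$$

**Theorem 2** (Exact risk). *Under Assumptions 1–4, for each fixed $k\ge2$,*
$$R_n^*\sim\sum r_n\Psi(1,1),\qquad R_n^{(k)}\sim\sum r_n\int_{[0,1)^L}\Psi\big(F_a(y),F_b(y)\big)\,dy,\tag{2}$$
*where the sums run over the unordered hardest pairs. The ratio $R_n^{(k)}/R_n^*$ has a limit in $(1,\infty)$, which is the same for all $k\ge3$. In a generic model,*
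$$R_n^*\sim\frac{\pi_a^t\pi_b^{1-t}e^{-t(1-t)\gamma^2/2}}{t(1-t)}\,r_n,\qquad \frac{R_n^{(k)}}{R_n^*}\to\kappa_k\int_{[0,1)^L}\vartheta(y+\Omega w)^t\,\vartheta(y)^{1-t}\,dy.\tag{3}$$

The last integral is at most one, by Hölder's inequality. It measures what a head can gain from knowing that the counts are integers.

For $k\ge3$, the lower bound on $R_n^{(k)}$ in (2) holds for every $M$. To see this, append $L$ feature coordinates with class means $\epsilon e_\ell$, apply the theorem, and let $\epsilon\to0$.

**Corollary 1** (Balanced communities). *Let $\pi$ be uniform, let $B=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I_L$ with $0<\epsilon<1$, and let Assumptions 1 and 3 hold. For each $k\ge3$,*
$$\lim_{\epsilon\to0}\ \lim_{n\to\infty}R_n^{(k)}/R_n^*=e^{L/4}.$$

The next proposition gives two benchmarks. Part (a) writes the familiar refinement step [13, 25] as a GNN. It shows that the gap in Theorem 2 is caused by linear propagation, and not by the extra labels allowed in $R_n^*$.

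**Proposition 1.** *Under Assumptions 1–4:*

*(a) There is a classifier with scores $(A\psi(AX/\nu))_o$ plus an affine function of $X_o$, where $\psi$ is a fixed node-wise ReLU network, whose risk is $(1+o(1))R_n^*$.*

*(b) For some $c>0$ and all large $n$, $R_n^{(1)}\ge e^{c\nu}R_n^*$.*

### 4.2 Cross-Entropy Training

Reveal the labels on a uniformly random set $\mathcal O$ of $n_0$ nodes, chosen independently of the data. For an affine map $S:\mathbb R^{(k+1)d}\to\mathbb R^L$, the training loss is
$$\mathfrak L(S)=\frac1{n_0}\sum_{i\in\mathcal O}\log\sum_\ell e^{S_\ell(\Phi_i)-S_{z_i}(\Phi_i)}.$$

A sequence of heads has *bounded size* if, for some fixed $K$, each head is determined by the signs of at most $K$ polynomials of degree at most $K$. The coefficients are unrestricted. Examples are quadratic rules, and decision trees or ReLU networks of a fixed architecture.

**Theorem 3** (Exact test error after training). *Let the model be generic, let Assumptions 1–3 hold, and fix $k\ge2$.*

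*(a) Suppose $e^{(I+\delta)\nu}\log n\le n_0\le n/2$ for some $\delta>0$. Let $\hat S$ satisfy $\mathfrak L(\hat S)\le(1+o(1))\inf_S\mathfrak L(S)$ with probability tending to one. Let $\widehat{\mathrm{err}}$ be the fraction of nodes outside $\mathcal O$ that are misclassified by $\arg\max_\ell\hat S_\ell$. Then*
$$\widehat{\mathrm{err}}/R_n^*\to\kappa_k\quad\text{in probability}.$$

*(b) Every sequence of heads of bounded size has risk at least $(\kappa_k-o(1))R_n^*$.*

With a constant fraction of labeled nodes, part (a) covers all growing degrees $\nu\le(1-\epsilon)I^{-1}\log n$.

### 4.3 Oversmoothing and the Gaussian Mixture

We now return to the architecture of [19], which keeps only $\bar\phi=(A^kX)_o/\nu^k$. Its limiting mixture has weights $\pi_\ell$ and components $\mathcal N((J^kM)_\ell,\Sigma_\ell^{(k)}/\nu)$.

**Proposition 2.** *Let Assumptions 1–4 hold with $d=L$.*

*(a) Suppose the model is generic and $k\ge3$. If $\bar\phi$ replaces $\Phi$, the limiting ratios in (3) and in Theorem 3 are multiplied by $e^{t(1-t)\gamma^2/2}$. In particular, they do not depend on $k$.*

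*(b) Suppose $k\ge2$ and some hardest pair has $t\ne1/2$. Then the Bayes rule of the Gaussian mixture, applied to $\bar\phi$, has risk at least $e^{c\nu}R_n^*$ for some $c>0$ and all large $n$.*

In this setting the covariance collapse is an invertible linear distortion, and unregularized training undoes it. This is consistent with [19, Proposition 1], which confines the weights to a fixed ball. The optimal weights on $\bar\phi$ have order $\nu$.

## 5 Conclusion

Under our assumptions, a Poly-GNN of fixed depth $k\ge2$ sees a node's own features and a Gaussian blur of its neighbor counts. This description determines the error of the best read-out. For generic connectivity and enough labels, it also determines the error of a trained linear head. Depth beyond three changes neither constant, while a nonlinearity between two aggregations removes the gap to the Bayes risk.

The results do not cover growing depth, degree-normalized propagation or non-Gaussian features. Theorem 3 concerns near-minimizers of the loss and does not bound the time needed to find one.

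## A Proof of Theorem 1

Constants $C,c$ may depend on all fixed parameters, but not on $n$ or $x$. We write $Y\approx Y'$ if the total variation distance between the two laws tends to zero. The symbol $O_{L^p}(u)$ denotes a variable whose $L^p$ norm is at most $Cu$.

### A.1 Reduction to a Tree

Call the labels other than $z_o$ *typical* if each class frequency is within $n^{-1/3}$ of $\pi_m$. This fails with probability $O(e^{-cn^{1/3}})$. Given typical labels and $z_o=\ell$, the coordinates of $N$ are independent binomials. Since $\nu=O(\log n)$, for each fixed $K$,
$$\mathbb P_\ell(N=x)=(1+o(1))\prod_m\frac{e^{-\nu J_{\ell m}}(\nu J_{\ell m})^{x_m}}{x_m!}\ge e^{-C\nu},\tag{4}$$
uniformly for $|x|_1\le K\nu$. Atypical labels are therefore negligible even given $N=x$.

In estimates concerning a single node, we condition on typical labels, and all bounds are uniform in them. We write $\mathbb P^x$ when we also condition on $z_o$ and on $N=x$.

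Let $\mathcal T^x$ be the random tree whose root has $x_m$ children of class $m$, and in which every other vertex of class $\ell$ independently has $\mathrm{Poi}(\nu J_{\ell m})$ children of class $m$. Its features follow the model.

In the graph, run a breadth-first search from $o$ to depth $k$. An edge between discovered vertices is *surplus* if it is not in the search tree. In both trees, $N^{(r)}$ denotes the class counts in generation $r$.

**Lemma 1.** *Fix $K$. The following hold uniformly for $|x|_1\le K\nu$.*

*(a) For a suitable constant $K'$, let $\mathcal G$ be the event that every vertex of the search tree has at most $K'\nu$ children and that there are at most $K'$ surplus edges. Then $\mathbb P^x(\mathcal G^c)\le e^{-K\nu}$ for large $n$.*

*(b) Under a suitable coupling, with probability $1-o(1)$, there is no surplus edge and the search tree, with its labels and features, equals the first $k$ generations of $\mathcal T^x$.*

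*Proof.* Stop the search if a vertex has more than $K'\nu$ children. At most $\nu^{k+1}$ vertices are discovered before that step. Given the past, the child counts of a non-root vertex of class $\ell$ are independent binomials with means $\nu J_{\ell m}+O(\nu n^{-1/3})$. For large $K'$, Chernoff's bound and a union bound show that the search is stopped with probability at most $e^{-2K\nu}$.

Each binomial is within $O(\nu n^{-1/3})$ of its Poisson law in total variation, and these errors sum to $o(1)$. Given a completed search, the unexamined pairs are independent edges of probability at most $\nu/n$. So $j$ or more surplus edges occur with probability at most $(\nu^{2k+3}/n)^j\le n^{-j/2}$. Both claims follow from $\nu=O(\log n)$. ∎

For the rest of this appendix we work on $\mathcal T^x$, with $|x-\nu q|\le R\sqrt\nu$. Chebyshev's inequality gives $\nu^{-r}N^{(r)}\to(J^{r-1})^Tq$ in probability.

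### A.2 Expansion of an Arbitrary Filter

Put $\hat A=A/\sqrt\nu$, and define
$$H_r=(\hat A^r)_{oo},\qquad \mathsf m_r=\sum_{i\ne o}(\hat A^r)_{oi}M_{z_i},\qquad \zeta=\nu^{-1}\big(N^{(2)}-\nu J^Tx\big).$$
Let $\mathsf m=(\mathsf m_1,\dots,\mathsf m_k)$, and let $\theta=(\theta_1,\dots,\theta_k)$ range over $\mathbb R^{kd}$.

**Lemma 2.** *There are bounded numbers $\bar H_r$ and linear maps $\theta\mapsto(\alpha,v,c_0)\in\mathbb R^L\times\mathbb R^L\times\mathbb R$, depending on $n$ and $q$ but not on $x$, with the following properties. Write $\rho=|\theta|+|v|$.*

*(a) $H_r=\bar H_r+O_{L^2}(\nu^{-1/2})$ for $r\le2k$.*

*(b) $\theta^T\mathsf m=\alpha^Tx+v^T\zeta+c_0+O_{L^2}(\rho\nu^{-1/2})$, and $|c_0|\le C\rho$.*

*(c) If $v=0$, then $|\alpha|+|M\theta_k|\le C|\theta|\nu^{-1/2}$.*

*(d) If $\theta=(0,\dots,0,\nu^{1-k/2}Pu)$, then $\alpha=u+O(|u|/\nu)$ and $v=J^{-1}u+O(|u|/\nu)$.*

*Proof.* For functions $f_0,\dots,f_k$ on a rooted tree, put $g^r=\sum_{j\ge r}\hat A^{j-r}f_j$, so that $g^r=0$ for $r>k$. For a child $i$ of the root, let $\tilde g_i^r$ and $\tilde H_{j,i}$ be the root values of $g^r$ and $H_j$ computed within the subtree of $i$. Set $D_j=\nu^{-1}\sum_i\tilde H_{j,i}$. Splitting a walk at its first return to the root gives
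$$g_o^r=f_r(o)+\nu^{-1/2}\sum_i\tilde g_i^{r+1}+\sum_{j\ge0}D_j\,g_o^{r+j+2}.\tag{5}$$
The same splitting gives $H_r=\sum_{j=0}^{r-2}D_jH_{r-j-2}$ for $r\ge1$.

We use the Marcinkiewicz–Zygmund inequality in the following form. For $p\ge2$, a sum of $j$ independent centered variables has $L^p$ norm at most $C_p\sqrt j$ times their largest $L^p$ norm.

*The unconditioned tree.* First let the root have class $\ell$ and Poisson child counts $N$. By induction, $H_j$ and $D_j$ are $O_{L^p}(1)$ for every $p$.

Take $f_0=0$ and $f_r(i)=(M\theta_r)_{z_i}$ for $r\ge1$. Let $\bar g_r\in\mathbb R^L$ list the means of $g_o^r$ for the $L$ root classes, and put $\rho_r=\max_{j\ge r}|\bar g_j|$. We claim that, for $r\ge1$ and every $p\ge2$,
$$g_o^r=(M\theta_r)_\ell+\nu^{-1/2}\bar g_{r+1}^TN+O_{L^p}(\rho_{r+2}).\tag{6}$$
Taking means in (6), and then subtracting them, yields
$$\bar g_r=M\theta_r+\sqrt\nu\,J\bar g_{r+1}+O(\rho_{r+2}),\tag{7}$$
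$$g_o^r-\bar g_r(\ell)=\nu^{-1/2}\bar g_{r+1}^T(N-\nu J_\ell)+O_{L^p}(\rho_{r+2}).\tag{8}$$
In particular, $g_o^r-\bar g_r(\ell)=O_{L^p}(\rho_{r+1})$ and $g_o^r=O_{L^p}(\rho_r)$.

Conversely, these two bounds at all indices above $r$ imply (6). Apply Marcinkiewicz–Zygmund, given $N$, to the first sum in (5), and apply Hölder's inequality to the second. The claim follows by downward induction.

Define $v=\bar g_2$ and $\alpha=\nu^{-1/2}\bar g_1$. Since $J$ is invertible, (7) for $r\ge2$ gives $\sqrt\nu\rho_3\le C(|\theta|+|v|+\rho_3)$. Hence, for large $n$,
$$\rho_3\le C\rho\,\nu^{-1/2}.\tag{9}$$
Part (c) follows from (9), from (7) at $r=1$, and from $\bar g_k=M\theta_k$. In part (d), downward induction in (7) gives $\bar g_r=\nu^{1-r/2}(J^{1-r}u+O(|u|/\nu))$, as required.

*The conditioned tree.* On $\mathcal T^x$ the subtrees of the children are independent unconditioned trees. Thus $D_j=\bar D_j+O_{L^p}(\nu^{-1/2})$, where $\bar D_j=\sum_mq_m\mathbb E[\tilde H_{j,i}\mid z_i=m]$. The recursion for $H_r$ now gives (a).

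Set $f_r(o)=0$ at the root, so that $g_o^0=\theta^T\mathsf m$. For $r\ge2$, (9) gives
$$\nu^{-1/2}\sum_i\tilde g_i^{r+1}=\sqrt\nu\,\bar g_{r+1}^Tq+O_{L^p}(\rho\nu^{-1/2}),$$
and the main term is $O(\rho)$. By downward induction in (5), each $g_o^r$ with $r\ge2$ is within $O_{L^p}(\rho\nu^{-1/2})$ of a deterministic linear function of $\theta$. That function is $O(\rho)$ and does not depend on $x$. The same then holds for the last sum in (5) at $r=0$, and this defines $c_0$.

Finally, apply (8) with $r=1$ in each subtree. The remainders are independent and centered, so
$$\nu^{-1/2}\sum_i\tilde g_i^1=\alpha^Tx+v^T\zeta+O_{L^2}(\rho_3).$$
Together with (9), this proves (b). ∎

### A.3 Smoothness of Walk Counts

Let $\mathcal W_m$ count the walks of length $k$ from the root that end at a non-root vertex of class $m$. Then $\mathsf m_k=\nu^{-k/2}M^T\mathcal W$.

**Lemma 3.** *Let $k\ge3$. Let $\mathsf g$ be a centered Gaussian vector, independent of the tree, whose covariance has all eigenvalues in $[c,C]$. Then*
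$$\nu^{1-k}\big(\mathcal W-\mathbb E\mathcal W+\nu^{k/2}\mathsf g\big)\approx\mathcal N\big(0,(J^{k-2})^T\mathrm{diag}(J^Tq)J^{k-2}\big).$$

*Proof.* We begin with an elementary fact. Let $S$ have independent Poisson coordinates with means of order $\tau\to\infty$, and let $\tilde S$ be Gaussian with the same mean and covariance. If $Z$ is independent and uniform on $[0,1)^L$, Stirling's formula and Scheffé's lemma give $S+Z\approx\tilde S$. Therefore, for $1\ll u\ll\sqrt\tau$,
$$S+u\mathsf g\approx S+Z+u\mathsf g\approx\tilde S+u\mathsf g\approx\tilde S.\tag{10}$$

*Marking.* Fix $2\le r\le k$ and $1\ll\tau\le\nu^r$. Mark each vertex of generation $r$ independently with probability $\delta=\tau\nu^{-r}$. Let $\mathcal F$ be generated by the labeled tree with the marked vertices and their descendants removed.

By Poisson thinning, given $\mathcal F$, the class counts $S$ of the marked vertices are independent Poisson variables with means $\delta\nu J^TN^{(r-1)}$. These means have order $\tau$ with probability tending to one.

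Write $\mathcal W=\mathcal W^0+\mathcal W^1+\mathcal W^2$. The first term counts the walks that avoid all marks, and it is $\mathcal F$-measurable. The second counts the walks that meet a mark and move away from the root at every step. The third counts the remaining walks.

Given $S$, the vector $\mathcal W^1$ is a sum of independent generation counts. Its conditional mean is $\nu^{k-r}(J^{k-r})^TS$, and its conditional variance is $O(|S|\nu^{2(k-r)-1})$.

To bound the variance of a coordinate of $\mathcal W^2$, group the pairs of walks by their pattern of visits, classes and marks. There are boundedly many patterns. By the formula for Poisson factorial moments, the expected count of a pattern is a product of intensities, times falling factorials of the $x_m$ at the root. For a pattern with $e$ edges and $j$ marked vertices, it is $O(\nu^e\delta^j)$. The same formula shows that the edge-disjoint pairs contribute at most the squared mean.

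Each walk counted by $\mathcal W^2$ uses at most $k-1$ distinct edges. A pair that shares an edge and has $j\ge2$ satisfies $e\le2k-3$. If $j=1$, both walks contain the path to the marked vertex, so $e\le2k-2-r$. The variance is therefore $O(\delta^2\nu^{2k-3}+\delta\nu^{2k-2-r})$. Combining these estimates,
$$\mathcal W=\mathcal W^0+\mathbb E\mathcal W^2+\nu^{k-r}\Big[(J^{k-r})^TS+O_{L^2}\big(\sqrt{\tau/\nu}+\tau\nu^{-3/2}\big)\Big].$$

Suppose that
$$1+\sqrt{\tau/\nu}+\tau\nu^{-3/2}\ll u\ll\sqrt\tau.\tag{11}$$
After we add $\nu^{k-r}u\mathsf g$, the remainder can be deleted at a cost $o(1)$ in total variation, because it is a negligible shift of an independent Gaussian. Applying (10) given $\mathcal F$, we obtain
$$\mathcal W+\nu^{k-r}u\mathsf g\approx\mathcal W^0+\mathbb E\mathcal W^2+\nu^{k-r}(J^{k-r})^T\tilde S.\tag{12}$$
The right side does not depend on $u$.

*Chaining.* Let $e\in\{k/2,\ k/2+0.1,\ \dots,\ k-1.3\}$. Write $e=k-r+\beta$ with $r$ an integer and $0<\beta\le1$. Then $2\le r\le k$, and $\beta\le0.7$ if $r=2$. So $\tau=\nu^{2\beta+0.4}$ is at most $\nu^r$. Both $u=\nu^\beta$ and $u=\nu^{\beta+0.1}$ satisfy (11). Hence
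$$\mathcal W+\nu^e\mathsf g\approx\mathcal W+\nu^{e+0.1}\mathsf g.$$
After finitely many steps, $\mathcal W+\nu^{k/2}\mathsf g\approx\mathcal W+\nu^{k-1.2}\mathsf g$.

Apply (12) once more, with $r=2$, $\tau=\nu^2$ and $u=\nu^{0.8}$. Now $\mathcal W^0$ is deterministic, and $S=N^{(2)}$ has covariance $\nu\,\mathrm{diag}(J^Tx)$. The right side of (12) is Gaussian with mean $\mathbb E\mathcal W$, and the lemma follows. ∎

### A.4 Completion of the Proof

Given the labeled tree and $X_o$, the vector $((\hat A^rX)_o)_{r=1}^k$ is Gaussian. Its mean is $(\mathsf m_r+H_rX_o)_r$ and its covariance is $\Gamma\otimes I_d$, where $\Gamma_{rj}=H_{r+j}-H_rH_j$.

The matrix $\Gamma$ is the Gram matrix of the vectors $\hat A^re_o$ with the root coordinate removed. The $r$th vector equals $\nu^{-r/2}$ on generation $r$, where the earlier vectors vanish. Thus $\det\Gamma\ge\prod_r\nu^{-r}|N^{(r)}|_1$, which is bounded below with probability tending to one.

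By Lemma 2(a), $\Gamma=\bar\Gamma+o_P(1)$, where $\bar\Gamma_{rj}=\bar H_{r+j}-\bar H_r\bar H_j$ is bounded. Its eigenvalues therefore lie in some interval $[c,C]$. Put $Y_r=(\hat A^rX)_o-\bar H_rX_o$. Comparing the conditional Gaussian laws gives
$$(X_o,Y)\approx(X_o,\mathsf m+\eta),\qquad\eta\sim\mathcal N(0,\bar\Gamma\otimes I_d),$$
with $X_o$, $\eta$ and the labeled tree independent. We may thus compute as if $Y=\mathsf m+\eta$.

*The coordinates.* By Lemma 2(b,d), there is a bounded deterministic vector $c_1$, independent of $x$, such that
$$U^0:=\nu^{1-k/2}P^T\mathsf m_k-c_1=x+J^{-T}\zeta+O_{L^2}(\nu^{-1/2}).$$
Define
$$U=\nu^{1-k/2}P^TY_k-c_1=\nu^{1-k}P^T(A^kX)_o-\nu^{1-k/2}\bar H_kP^TX_o-c_1.\tag{13}$$
By Lemma 2(d), the space $\Theta=\{\theta:v(\theta)=0\}$ has dimension $kd-L$ and is complementary to the functionals that define $U$. Choose a basis $(\theta^j)$ of $\Theta$ that is orthonormal for $\bar\Gamma\otimes I_d$, and set
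$$W_j=(\theta^j)^TY-c_0(\theta^j)-\alpha(\theta^j)^TU.$$
The map $\Phi_o\mapsto(U,X_o,W)$ is affine, invertible and independent of $x$.

*Their law.* Let $W'$ be defined like $W$, with $x$ in place of $U$. Put $\mathsf W=((\theta^j)^T\eta)_j$, which is standard Gaussian. By Lemma 2(b), $W'=\mathsf W+o_P(1)$, and the error is a function of the labeled tree.

By Lemma 2(c), $|M\theta_k|=O(|\theta|\nu^{-1/2})$ on $\Theta$, whereas $MP$ is invertible. Hence $|\theta|+|u|\le C|\theta+(0,\dots,0,Pu)|$ for $\theta\in\Theta$. The covariance of $(\mathsf W,P^T\eta_k)$ is therefore uniformly nondegenerate. Conditioning on the tree, we can delete the $o_P(1)$ term:
$$(U,W')\approx\big(U^0+\nu^{1-k/2}(C_n\mathsf W+\mathsf g),\ \mathsf W\big).$$
Here $P^T\eta_k=C_n\mathsf W+\mathsf g$ is the Gaussian regression on $\mathsf W$. The matrices $C_n$ are bounded, and $\mathsf g$ is independent of $\mathsf W$ with uniformly nondegenerate covariance.

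Suppose $k\ge3$. We have $U^0=\nu^{1-k}(J^{1-k})^T\mathcal W-c_1$ and $\mathbb EU^0=x+o(1)$. Lemma 3 gives $U^0+\nu^{1-k/2}\mathsf g\approx\mathcal N(x,\Omega_k(q))$. Given $\mathsf W$, the further shift $\nu^{1-k/2}C_n\mathsf W$ tends to zero.

Suppose $k=2$. Then $\Theta=\{M\theta_2=0\}$, and $\bar\Gamma$ is diagonal with $\bar\Gamma_{22}=q^TJ\mathbf 1$. So $C_n=0$, and $\mathsf g$ has covariance $(q^TJ\mathbf 1)P^TP$. The vector $\zeta$ converges weakly to $\mathcal N(0,\mathrm{diag}(J^Tq))$. Convolution with a fixed nondegenerate Gaussian turns weak convergence into convergence in total variation, and the resulting covariance is (1).

In both cases $(U-x,W')\approx\mathcal N(0,\Omega_k(q))\otimes\mathcal N(0,I_{kd-L})$. By Lemma 2(c), the linear map from $(U-x,W')$ to $(U-x,W)$ tends to the identity. Lemma 1(b) transfers the conclusion to the graph. ∎

## B Estimates at the Decision Boundary

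We use exponential tilting as in Bahadur and Rao [3], with a local limit theorem in the manner of Stone [17] and Breiman [7, Chapter 10].

Fix a pair $(a,b)$ with Chernoff point $q$. Let $\mathbb Q$ be the product Poisson law with mean $\nu q$. Complete $w/\sigma$ to an orthonormal basis $w/\sigma,\alpha_1,\dots,\alpha_{L-1}$ for the inner product $\sum_mq_mu_mu'_m$. Put $G(x)=\nu^{-1/2}(\alpha_j^T(x-\nu q))_j$. Written without an argument, $\Lambda$ and $G$ are evaluated at $N$.

**Lemma 4.** *(a) For $\ell\in\{a,b\}$, uniformly for $|x|_1\le K\nu$,*
$$\mathbb P_\ell(N=x)=(1+o(1))\,e^{-\nu I_{ab}}e^{t_\ell\Lambda(x)}\,\mathbb Q(x).$$

*(b) $\sup_y\mathbb Q(\Lambda\in[y,y+1])\le C\nu^{-1/2}$.*

*(c) For a hardest pair, $f\in C_c(\mathbb R)$, bounded continuous $g$, and a standard Gaussian vector $\mathsf G$,*
$$\sqrt{2\pi\sigma^2\nu}\ \mathbb E_{\mathbb Q}[f(\Lambda)g(G)]\to\int f\,d\mathfrak h\cdot\mathbb Eg(\mathsf G).$$

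*Proof.* Part (a) is a rearrangement of (4). For (b), condition on all coordinates except one with $w_m\ne0$. The atoms of that coordinate have mass $O(\nu^{-1/2})$.

For (c), first take $g(y)=e^{i\beta^Ty}$ and a continuous $f=O(\lambda^{-2})$ whose Fourier transform $\hat f$ has compact support. With $u=\omega w+\nu^{-1/2}\sum_j\beta_j\alpha_j$,
$$\mathbb E_{\mathbb Q}[f(\Lambda)g(G)]=\frac1{2\pi}\int\hat f(\omega)\exp\Big\{\nu\sum_mq_m(e^{iu_m}-1-iu_m)\Big\}d\omega.$$
The integrand is exponentially small away from the set $\{\omega_0:\omega_0w\in2\pi\mathbb Z^L\}$, which is $\{0\}$ or $(2\pi/h)\mathbb Z$. Near such a point, substitute $\omega=\omega_0+y/\sqrt\nu$. By dominated convergence, its contribution is
$$(2\pi\sigma^2\nu)^{-1/2}\big(\hat f(\omega_0)e^{-i\omega_0\nu w^Tq}e^{-|\beta|^2/2}+o(1)\big).$$
Summing over $\omega_0$ gives the claimed limit, by Poisson summation in the lattice case.

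Apply this to $f_0(\lambda)e^{i\omega\lambda}$, where $f_0(\lambda)=(\sin^2\lambda+\sin^2(\sqrt2\lambda))/\lambda^2>0$. By Lévy's continuity theorem, the laws of $(\Lambda,G)$ weighted by $\sqrt{2\pi\sigma^2\nu}\,f_0(\Lambda)$ converge weakly. Testing them against $(f/f_0)g$ proves (c). ∎

**Lemma 5.** *Let $U$ be given by (13), for any choice of the vector $q$ in Theorem 1. Fix $K$ and $u\in\mathbb R^L$. With $\mathcal G$ from Lemma 1,*
$$\mathbb E^x\big[e^{|u^T(U-x)|};\mathcal G\big]\le C\qquad\text{for }|x|_1\le K\nu.$$

*Proof.* A walk of length $k$ from $o$ either descends the search tree, or contains a step to a parent or along a surplus edge. On $\mathcal G$ such a step has boundedly many choices, so there are $O(\nu^{k-1})$ walks of the second kind. It follows that row $o$ of $\nu^{1-k}A^k$ has bounded Euclidean norm. Given the graph, the feature noise in $U$ is thus Gaussian with bounded covariance.

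Up to $O(1)$, the rest of $u^T(U-x)$ is
$$\nu^{1-k}(J^{1-k}u)^TN^{(k)}-u^Tx=\sum_{r=1}^{k-1}\nu^{-r}(J^{-r}u)^T\big(N^{(r+1)}-\nu J^TN^{(r)}\big).$$
Condition on the first $r$ generations, and suppose that their sizes obey the bounds implied by $\mathcal G$. The coordinates of $N^{(r+1)}$ are then independent binomials with means $\nu(J^TN^{(r)})_m+o(1)=O(\nu^{r+1})$.

A binomial $\xi$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda(\xi-\mu)}\le e^{\mu\lambda^2}$ for $|\lambda|\le1$. Taking $\lambda=O(\nu^{-r})$ shows that, on $\mathcal G$, each summand has bounded exponential moments of every fixed order. Hölder's inequality completes the proof. ∎

Say that a statistic $T$ *tracks* $\Lambda$ if $\mathbb ET^2\le\nu^C$ and if, for every $K$, there is an event $\mathcal G$ with
$$\mathbb P^x(\mathcal G^c)\le Ce^{-K\nu},\qquad\mathbb E^x\big[e^{2|T-\Lambda|};\mathcal G\big]\le C\qquad(|x|_1\le K\nu).$$
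All statistics below satisfy the second moment condition, because neighborhood sizes have moments polynomial in $\nu$. By Lemma 5, $\Lambda(U)$ tracks $\Lambda$. So does any statistic within $C(1+|X_o|)$ of $\Lambda(U)$.

Put $\mathrm{lg}(y)=\log(1+e^{-y})$. The sign $\pm$ means $+$ for class $a$ and $-$ for class $b$.

**Lemma 6.** *Let $T$ track $\Lambda$, and let $\ell\in\{a,b\}$.*

*(a) There are $C,c>0$ such that, for all $R\ge0$,*
$$\limsup_n\ r_n^{-1}\,\mathbb E_\ell\big[\mathrm{lg}(\pm T);\ |\Lambda|+|T-\Lambda|\ge R\big]\le Ce^{-cR}.$$

*(b) Let the pair be hardest. Suppose that, given $z_o=\ell$ and $N=x$, the difference $T-\Lambda$ converges in law to an atomless variable $\Delta_\ell$ whenever $x=\nu q+O(\sqrt\nu)$. Then*
$$r_n^{-1}\,\mathbb P_\ell(\pm T\le0)\to\int e^{t_\ell\lambda}\,\mathbb P\big(\pm(\lambda+\Delta_\ell)\le0\big)\,\mathfrak h(d\lambda).$$

*Proof.* Choose $K$ so large that $\{|N|_1>K\nu\}\cup\mathcal G^c$ has probability $O(e^{-3\nu I_{ab}})$. By Cauchy–Schwarz, this event and the atypical labels contribute $o(r_n)$.

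Let $0<2c<\min(t,1-t)$. Then $e^{t_\ell\lambda}\mathrm{lg}(\pm\lambda)\le Ce^{-2c|\lambda|}$. Since $\log\mathrm{lg}$ is 1-Lipschitz,
$$e^{t_\ell\Lambda}\,\mathrm{lg}(\pm T)\,1\{|\Lambda|+|T-\Lambda|\ge R\}\le Ce^{-cR}e^{-c|\Lambda|}e^{2|T-\Lambda|}.$$
Take expectations given $N$ and use Lemma 4(a,b). This proves (a).

For (b), part (a) lets us restrict to bounded $\Lambda$. Lemma 4(c) then lets us restrict to bounded $G$, and Lemma 4(a,c) gives the limit. ∎

We also need the rate function $D(y\|y')=\sum_m(y_m\log(y_m/y'_m)-y_m+y'_m)$. Direct substitution gives $D(q\|J_a)=D(q\|J_b)=I_{ab}$. For $0<\eta<1$ and $\ell\in\{a,b\}$, put $x^\ell=\lfloor\nu(q+\eta(J_\ell-q))\rfloor$. By (4), Stirling's formula and convexity of $D$,
$$\mathbb P_\ell(N=x^\ell)\ge e^{-(1-\eta)\nu I_{ab}-o(\nu)}.\tag{14}$$

## C Proofs for Section 4.1

### C.1 Proof of Theorem 2

*Reduction to pairs.* Two hardest pairs $(a,b)$ and $(a,b')$ with $b\ne b'$ have different Chernoff points. Otherwise $\log J_b$ and $\log J_{b'}$ would lie on the same ray from $\log q$. The function $D(q\|\cdot)$ is strictly increasing along that ray, which would force $J_b=J_{b'}$. Consequently, lower bounds for the errors with $z_o\in\{a,b\}$ and $N=\nu q+O(\sqrt\nu)$ can be added over the hardest pairs.

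For upper bounds, choose a statistic $T$ for each pair that tracks its $\Lambda$. Let $a$ beat $b$ if $T>0$, and let $b$ beat $a$ if $T<0$. Output a class that beats all others, if there is one. The risk is at most the sum of the pairwise errors. By Lemma 6(a) with $R=0$, the pairs that are not hardest are negligible.

It therefore suffices to treat one hardest pair. Put $\varrho(\xi)=\log(\pi_a\varphi_a(\xi)/\pi_b\varphi_b(\xi))$, a nonconstant affine function.

*The Bayes risk.* Given the other labels, $(N,X_o)$ is sufficient for $z_o$. For any set $\mathcal X$, the errors with $z_o\in\{a,b\}$ and $N\in\mathcal X$ thus have probability at least
$$\sum_{x\in\mathcal X}\int\min_{\ell\in\{a,b\}}\{\pi_\ell\mathbb P_\ell(N=x)\varphi_\ell(\xi)\}\,d\xi.$$
Take $\mathcal X=\{|\Lambda|\le R,\ |G|\le R\}$, apply Lemma 4, and let $R\to\infty$. This gives the lower bound $(1-o(1))r_n\Psi(1,1)$. Lemma 6(b) with $T=\Lambda+\varrho(X_o)$ gives the matching upper bound.

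*Lower bound for heads.* The same set $\mathcal X$ has $\mathbb P_\ell(N\in\mathcal X)=O(r_n)$ for $\ell\in\{a,b\}$. Replacing the conditional law of $(U,X_o,W)$ by the Gaussian law of Theorem 1 therefore changes the error on $\mathcal X$ by $o(r_n)$, uniformly over heads. Under that law, $W$ is independent noise. So, up to $o(r_n)$, the error of any head is at least
$$e^{-\nu I}\iint\min_{\ell\in\{a,b\}}\Big\{\pi_\ell\varphi_\ell(\xi)\sum_{x\in\mathcal X}e^{t_\ell\Lambda(x)}\mathbb Q(x)\phi_\Omega(u-x)\Big\}\,du\,d\xi.$$

Write $u=x_0+y$ with $x_0\in\mathbb Z^L$ and $y\in[0,1)^L$. Keep only those $x_0$ with $|\Lambda(x_0)|\le R/2$ and $|G(x_0)|\le R/2$. In the inner sum, keep only the terms $x=x_0+j$ with $|j|\le R/(2|w|)$. For large $n$ these $x$ lie in $\mathcal X$, and $\mathbb Q(x_0+j)/\mathbb Q(x_0)\to1$ uniformly.

The inner sum is then at least $(1-o(1))\mathbb Q(x_0)e^{t_\ell\Lambda(x_0)}$ times the corresponding partial sum of $F_\ell(y)$. Sum over $x_0$ using Lemma 4(c), and let $R\to\infty$. Monotone convergence gives the lower bound in (2).

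*Upper bound for heads.* Put $\chi=\log(F_a/F_b)$. Then $\chi(y+j)=\chi(y)+w^Tj$ for $j\in\mathbb Z^L$, so $\chi(y)-w^Ty$ is bounded. The statistic
$$T=\chi(U)-\nu w^Tq+\varrho(X_o)=\Lambda+\chi(U-N)+\varrho(X_o)$$
is a function of $\Phi_o$ and tracks $\Lambda$. By Theorem 1 and Lemma 6(b), its pairwise error divided by $r_n$ tends to
$$\sum_{\ell\in\{a,b\}}\iiint\pi_\ell e^{t_\ell\lambda}\varphi_\ell(\xi)\phi_\Omega(u)\,1\{\pm(\lambda+\chi(u)+\varrho(\xi))\le0\}\,du\,d\xi\,\mathfrak h(d\lambda).$$
Write $u=y-j$ with $y\in[0,1)^L$, and replace $\lambda$ by $\lambda+w^Tj$. This shift preserves $\mathfrak h$. Summing over $j$ turns $\phi_\Omega$ into $F_\ell(y)$. The indicator then selects the smaller of the two terms in $\Psi(F_a(y),F_b(y))$. This proves (2).

*Strictness.* For every $j\in\mathbb Z^L$ we have $\Psi(e^{t_aw^Tj},e^{t_bw^Tj})=\Psi(1,1)$. A minimum of two sums is at least the sum of the termwise minima. Here the inequality is strict, because $w^Tj$ is unbounded in both directions, so the order of the two terms changes with $j$. Thus
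$$\Psi(F_a(y),F_b(y))>\vartheta(y)\Psi(1,1).$$
Since $\vartheta$ integrates to one over the unit cube, the limiting ratio exceeds one. By (1), it does not depend on $k\ge3$.

*The generic formula.* For $u,u'>0$,
$$\int\min\{ue^{(1-t)\lambda},u'e^{-t\lambda}\}\,d\lambda=\frac{u^t(u')^{1-t}}{t(1-t)}.$$
Also $\int\varphi_a^t\varphi_b^{1-t}=e^{-t(1-t)\gamma^2/2}$. Completing the square gives
$$F_\ell(y)=e^{t_\ell w^Ty+t_\ell^2s^2/2}\,\vartheta(y+t_\ell\Omega w).$$
Substituting into (2) and using the periodicity of $\vartheta$ proves (3). ∎

### C.2 Proof of Corollary 1

All pairs are hardest. Each has $t=1/2$, $w^Tq=0$ and $w=h(e_a-e_b)$, where $h=-\log(1-\epsilon)$. The matrix $J$ acts as $\epsilon/L$ on $\mathbf 1^\perp$, and $J^Tq\to\mathbf 1/L$ as $\epsilon\to0$. Hence $J^{-1}w\to L(e_a-e_b)$, so $s^2\to2L$ and $\kappa_k\to e^{L/4}$.

After integration in $\xi$, the logarithm of the integrand of $\Psi$ is 1-Lipschitz in $\lambda$. Replacing $\mathfrak h$ by Lebesgue measure therefore changes $\Psi$ by a factor in $[e^{-h},e^h]$. It remains to show that the integral in (3) tends to one.

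The Fourier coefficients of $\vartheta$ are $e^{-2\pi^2j^T\Omega j}$ for $j\in\mathbb Z^L$. We have $j^T\Omega j\ge c(|j|^2+\epsilon^{-2}|j^\perp|^2)$, where $j^\perp$ is the projection of $j$ on $\mathbf 1^\perp$. So the sum of the coefficients with $j\notin\mathbb Z\mathbf 1$ tends to zero. The remaining modes are unchanged by the shift $\Omega w$, since $\mathbf 1^T\Omega w=0$ by symmetry in $a$ and $b$. Thus $\vartheta(\cdot+\Omega w)-\vartheta\to0$ uniformly, and the integral tends to one. ∎

### C.3 Proof of Proposition 1

(a) The rows of $JM$ are distinct. For small $\eta>0$, choose a bounded ReLU network $\psi:\mathbb R^d\to\mathbb R^L$ that equals $(\log B_{\ell m})_\ell$ within distance $2\eta$ of $(JM)_m$, for each $m$. Use the scores
$$S_\ell=\sum_{i\sim o}\psi_\ell\big((AX)_i/\nu\big)-\nu(J\mathbf 1)_\ell+M_\ell^TX_o-\tfrac12|M_\ell|^2+\log\pi_\ell.$$

Run the search of Lemma 1 to depth two. Call a neighbor $i$ *bad* if the sum of its children's features, divided by $\nu$, is farther than $\eta$ from $(JM)_{z_i}$. Until the search stops, Chernoff's bound gives this event conditional probability at most $e^{-c\nu}$. Hence $j$ or more bad neighbors are found with probability at most $(K\nu e^{-c\nu})^j$.

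If $|X_o|\le\eta\nu$, every neighbor that is not bad and touches no surplus edge contributes exactly $\log B_{\ell z_i}$. So $S_a-S_b-\Lambda-\varrho(X_o)$ is bounded outside an event of $\mathbb P^x$-probability $O(e^{-K\nu})$. It is zero with probability $1-o(1)$. Lemma 6 gives the claim.

(b) Given $N=x$, the vector $(AX)_o$ has law $\mathcal N(M^Tx,|x|_1I_d)$ and is independent of $X_o$. Take $x^a$ and $x^b$ from (14) for a hardest pair. The two means differ by $O(\eta\nu)$, and both variances have order $\nu$.

On a ball of radius $\sqrt\nu$ around either mean, both densities are at least $c\nu^{-d/2}e^{-C\eta^2\nu}$. The two laws of $X_o$ overlap by a positive constant. Therefore
$$R_n^{(1)}\ge\exp\{-\nu((1-\eta)I+C\eta^2)-o(\nu)\}.$$
A small fixed $\eta$ proves the claim. ∎

## D Proofs for Sections 4.2 and 4.3

### D.1 Proof of Theorem 3

Let $(a,b)$ be the hardest pair, and apply Theorem 1 at its Chernoff point. Put $V=(\Lambda(U),X_o,G(U),W)$. This is an invertible affine image of $\Phi_o$, and $V_i$ denotes the same image of $\Phi_i$.

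The difference $G(U)-G(N)$ tends to zero in conditional probability. So, for $f\in C_c(\mathbb R)$ and bounded continuous $F$, Theorem 1 and Lemma 4 give
$$r_n^{-1}\mathbb E_\ell[f(\Lambda)F(V)]\to\int f(\lambda)e^{t_\ell\lambda}\,\mathbb EF(\lambda+s\mathsf g,\mathsf X_\ell,\mathsf Z)\,d\lambda.\tag{15}$$
Here $\mathsf g$ and $\mathsf Z$ are standard Gaussian, $\mathsf X_\ell$ has density $\varphi_\ell$, and the three are independent.

For $F\in C_c$, Lemma 6(a) with $T=\Lambda(U)$ lets us remove $f$. With $\phi$ denoting a standard Gaussian density, we get
$$r_n^{-1}\pi_\ell\,\mathbb E_\ell F(V)\to\int Fp_\ell,\qquad p_\ell(y,\xi,\omega)=\pi_\ell e^{t_\ell y+t_\ell^2s^2/2}\varphi_\ell(\xi)\phi(\omega).\tag{16}$$
The integrals at the end of Section C.1 show that $\int\min(p_a,p_b)=\kappa_k\Psi(1,1)$. Moreover,
$$\beta^*:=\log(p_a/p_b)=y+(1-2t)s^2/2+\varrho(\xi)$$
is affine. Thus logistic regression is correctly specified in the limit.

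**Proof of (b).** Express the defining polynomials in the coordinates $V$. Discard those that vanish identically, and normalize the coefficient vectors of the others. Every subsequence has a further subsequence along which these vectors converge and the rule from signs to labels is constant.

The limiting polynomials are nonzero, so their zero sets have measure zero. On each compact set that avoids those zero sets, the heads eventually equal one locally constant function. By (16), the lower limit of the risk divided by $r_n$ is at least $\int\min(p_a,p_b)$.

**Proof of (a).** We proceed in four steps.

*Step 1: A law of large numbers.* Let $\mathcal S$ be $\mathcal O$ or its complement, and condition on it. For $\ell\in\{a,b\}$ and nonnegative $F\in C_c$, put $f_i=1\{z_i=\ell\}F(V_i)$ and $Z=\sum_{i\in\mathcal S}f_i$. We claim that
$$\frac{Z}{|\mathcal S|r_n}\to\int Fp_\ell\quad\text{in probability}.\tag{17}$$
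The means converge by (16), so it suffices to bound the variance.

Generate the edges from independent uniform variables $u_{ij}$, and form the independent blocks $(z_j,X_j,(u_{ij})_{i<j})$. Let $Z^{(j)}$ be the value of $Z$ when block $j$ is taken from an independent copy. Let $\mathcal B_r(i)$ be the ball of radius $r$ around $i$ in the graph with edges $\{\min(u_{ij},u'_{ij})\le\nu/n\}$. This graph contains the original graph and all the resampled ones.

Resampling block $j$ can change $f_i$ only if $i\in\mathcal B_k(j)$. The Efron–Stein inequality [6, Theorem 3.1] and Cauchy–Schwarz give
$$\mathrm{Var}\,Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2\le\mathbb E\sum_j|\mathcal B_k(j)|\sum_{i\in\mathcal S\cap\mathcal B_k(j)}f_i^2\le\sum_{i\in\mathcal S}\mathbb E\big[f_i^2\,|\mathcal B_{2k}(i)|^2\big].$$
Domination by a branching process gives $|\mathcal B_{2k}(i)|=O_{L^p}(\nu^{2k})$ for every $p$. By Hölder's inequality, $\mathrm{Var}\,Z\le C_\eta|\mathcal S|\nu^{4k}r_n^{1-\eta}$ for every $\eta\in(0,1)$. This is $o(|\mathcal S|^2r_n^2)$ when $\eta I<\delta$, which proves (17).

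*Step 2: An upper bound on the training loss.* For integers $R\ge1$, take continuous cutoffs with $1\{|V|\le R\}\le\chi_R\le1\{|V|\le R+1\}$. For an affine function $\beta$, define
$$\hat{\mathcal L}_R(\beta)=\frac1{n_0r_n}\sum_{\substack{i\in\mathcal O\\z_i\in\{a,b\}}}\chi_R(V_i)\,\mathrm{lg}(\pm\beta(V_i)),\qquad \mathcal L_R(\beta)=\int\chi_R\big[\mathrm{lg}(\beta)p_a+\mathrm{lg}(-\beta)p_b\big].$$
By (17), $\hat{\mathcal L}_R\to\mathcal L_R$ in probability. The convergence is uniform on compact sets of coefficients, because the Lipschitz constants are $O_P(1)$.

As $R\to\infty$, the functions $\mathcal L_R$ increase to a limit $\mathcal L$. At each point, the integrand of $\mathcal L$ is uniquely minimized by $\log(p_a/p_b)$. Hence $\beta^*$ is the unique minimizer of $\mathcal L$. The value $\mathcal L^*=\mathcal L(\beta^*)$ is finite, by (16) and Lemma 6(a).

Consider the affine scores
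$$S_\ell^\circ=\sum_mU_m\log B_{\ell m}-\nu(J\mathbf 1)_\ell+M_\ell^TX_o-\tfrac12|M_\ell|^2+\log\pi_\ell+\tfrac12(1-2t)s^2\,1\{\ell=a\}.$$
Then $S_a^\circ-S_b^\circ=\beta^*(V)$, and every pairwise difference tracks the corresponding $\Lambda$. The softmax loss is at most the sum of the pairwise logistic losses.

By Lemma 6(a), the other pairs contribute $o(r_n)$ in expectation. By Lemma 6(a) and (15),
$$\lim_{R\to\infty}\limsup_n\ r_n^{-1}\mathbb E_\ell\big[(1-\chi_R(V))\,\mathrm{lg}(\pm\beta^*(V))\big]=0.$$
Markov's inequality and (17) now give
$$\mathfrak L(\hat S)/r_n\le(1+o(1))\,\mathfrak L(S^\circ)/r_n\le\mathcal L^*+o_P(1).\tag{18}$$

*Step 3: Convergence of the weights.* We use the convexity argument of [15]. Let $\hat\beta=\hat S_a-\hat S_b$, viewed as a function of $V$. For every $R$ we have $\hat{\mathcal L}_R(\hat\beta)\le\mathfrak L(\hat S)/r_n$.

Fix a sphere around $\beta^*$. The increasing open sets $\{\mathcal L_R>\mathcal L^*+1/R\}$ cover it, so one of them contains it. For this $R$, the function $\hat{\mathcal L}_R$ is at most $\mathcal L^*+o_P(1)$ at both $\beta^*$ and $\hat\beta$. By convexity, the same bound holds on the segment between them. With probability tending to one, that segment cannot meet the sphere. Hence $\hat\beta\to\beta^*$ in probability.

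*Step 4: The test error.* Fix $R$, and break ties between scores in a fixed order. Call an error at node $i$ *regular* if $|V_i|\le R+1$ and both the true and the predicted label lie in $\{a,b\}$. Let $E\subset[n]$ be the set of all other errors.

Put $\epsilon_R=\mathcal L^*-\mathcal L_R(\beta^*)$, which tends to zero as $R\to\infty$. By (18) and Step 3,
$$\mathfrak L(\hat S)/r_n-\hat{\mathcal L}_R(\hat\beta)\le\epsilon_R+o_P(1).$$
The left side is $(n_0r_n)^{-1}$ times a sum of nonnegative terms, one for each labeled node.

Each node of $E\cap\mathcal O$ contributes at least $\log(3/2)$. If the node does not appear in $\hat{\mathcal L}_R$, it contributes its whole loss, which is at least $\log2$. Otherwise a third class has the largest score, and the softmax loss exceeds the pairwise loss by at least $\log(3/2)$. Therefore
$$|E\cap\mathcal O|/n_0\le C(\epsilon_R+o_P(1))\,r_n.$$

Now condition on $(A,X,z)$. As $S$ varies, $E$ is determined by the signs of at most $nL^2$ linear forms in a fixed number of parameters. It thus ranges over at most $n^C$ sets. For each of them, Chernoff's bound for sampling without replacement gives
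$$\mathbb P\Big(\frac{|E\cap\mathcal O|}{n_0}<\frac{|E|}{2n}\Big)\le e^{-n_0|E|/(8n)}.$$
By a union bound, with probability tending to one, all these sets satisfy
$$\frac{|E|}{n}\le\frac{2|E\cap\mathcal O|}{n_0}+\frac{C\log n}{n_0}.$$
The last term is $o(r_n)$. So $E$ contributes at most $C(\epsilon_R+o_P(1))r_n$ to the test error.

Finally, consider the unlabeled nodes with $z_i\in\{a,b\}$ and $|V_i|\le R+1$. Those with $\pm\hat\beta(V_i)<0$ are errors, and every regular error has $\pm\hat\beta(V_i)\le0$. Use (17), the convergence of $\hat\beta$, and continuous upper and lower approximations of these indicators. Both counts, divided by $(n-n_0)r_n$, converge in probability to $\int_{|V|\le R+1}\min(p_a,p_b)$. Letting $R\to\infty$ proves (a). ∎

### D.2 Proof of Proposition 2

When $d=L$, we have $P=(J^{k-1}M)^{-1}$. So $U'=\nu P^T\bar\phi-c_1$ is an invertible affine image of $\bar\phi$. By (13), $U'-U=\nu^{1-k/2}\bar H_kP^TX_o$. In particular, Lemma 5 also holds for $U'$.

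(a) For $k\ge3$, Theorem 1 gives $U'\approx\mathcal N(x,\Omega)$ under either class. The proofs of Theorems 2 and 3 then apply with $U'$ in place of $U$, and with $X_o$, $W$ and the factors $\varphi_\ell$ deleted. The atomless condition of Lemma 6(b) still holds, because $\chi=\log(F_a/F_b)$ is a nonconstant analytic function. The only change in the limiting risks is that the factor $\int\varphi_a^t\varphi_b^{1-t}=e^{-t(1-t)\gamma^2/2}$ disappears.

(b) In the coordinates $y=P^T\bar\phi$, the mixture components are $\mathcal N(J_\ell,\mathrm{diag}(J_\ell)/\nu)$. The log-odds of $a$ against $b$ are $-\nu\Delta(y)/2+O(1)$, where
$$\Delta(y)=\sum_m(J_{am}-J_{bm})\Big(1-\frac{y_m^2}{J_{am}J_{bm}}\Big).$$
At the Chernoff point,
$$\Delta(q)=\sum_m(J_{am}-J_{bm})\big(1-e^{(2t-1)w_m}\big).$$
After exchanging $a$ and $b$ if necessary, we may assume $t<1/2$. Since $w_m$ has the sign of $J_{am}-J_{bm}$, we get $\Delta(q)>0$. So, for large $n$, the rule never outputs $a$ on a fixed neighborhood of $q$.

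Choose $\eta$ in (14) so small that $x^a/\nu$ converges to an interior point of that neighborhood. Given $N=x^a$, Lemma 5 shows that $y=x^a/\nu+o_P(1)$. By (14), the risk is at least $e^{-(1-\eta)\nu I-o(\nu)}$. For $c<\eta I$ and large $n$, this exceeds $e^{c\nu}R_n^*$. ∎
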